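# Transformers need depth to escape the balance condition: a sharp threshold for bounded Dyck grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention patterns are often read as evidence of the algorithm that a Transformer implements. Wen, Li, Liu and Risteski (2023) showed that a two-layer Transformer generating a bounded Dyck language has great freedom in its attention pattern, subject to a linear constraint called balance. We determine how far this freedom extends at every depth of their architecture.

For $k$ bracket types and nesting depth $D$, prescribe in each layer after the first an attention pattern that depends on the types and depths of the brackets. With $k(D-1)+1$ layers, *every* such prescription can be completed to a model that is exact at all lengths. With fewer layers *almost none* can, whatever the width, weights or precision, and we compute the best limiting loss exactly. We also extend the balance condition to well-conditioned models of any depth, and show that recognizing the attention patterns of correct models is NP-hard. The lower bounds rest on a pumping lemma for compositions of discontinuous layers, which we derive from the preparation theorem of subanalytic geometry.

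## 1 Introduction

One way to measure what attention patterns reveal is to ask which patterns a correct model can have. Bounded Dyck languages, the well-nested bracket strings of bounded depth, make this question precise. Their natural solution attends to the last unmatched bracket (Ebrahimi et al., 2020; Yao et al., 2021), but Wen et al. (2023) found many others. They study two-layer models whose first layer reports only the type and depth of each bracket. Under a nondegeneracy assumption, a second-layer pattern is feasible exactly when it is *balanced*, meaning that the contributions of matching brackets can be made to cancel.

Balanced patterns can look unstructured, but they form a proper linear subspace, so a random pattern is almost never balanced. Padding with identity layers shows that balance remains sufficient in deeper models. It does not show what remains necessary. This leaves three questions:

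- **(Q1)** Can additional layers make attention completely arbitrary, and how many does it take?
- **(Q2)** What replaces the balance condition at intermediate depths?
- **(Q3)** Given the attention patterns of all layers, how hard is it to tell whether they could belong to a correct model?

**Our contributions.** We keep the architecture, distribution and loss of Wen et al., and prove:

- A **depth threshold** (Theorem 1). Exactly $k(D-1)+1$ layers are needed to accommodate all patterns indexed by type and depth. For generic patterns, we find the optimal limiting loss at every smaller depth.
- A **layered balance** condition (Theorem 2). For all such patterns and all depths, the optimal limiting loss of a well-conditioned model is the value of a covering problem in which each layer contributes one balanced rectangle.
- **Hardness of reading attention** (Theorem 3). Deciding whether given patterns are compatible with an exact model is NP-hard.

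The two-layer argument cannot simply be iterated. From the third layer on, value vectors depend on the entire prefix and may decay with its length, and the next LayerNorm magnifies any remainder. In fact, the loss bound is false for feed-forward maps that are merely continuous (Appendix B). Our proof uses a geometric property shared by ReLU, GELU and the other standard activations.

### 1.1 Related Work

The closest result is Theorem 1 of Wen et al. (2023), from which we take the idea of inserting matched pairs and the construction that cancels them. Hayakawa and Sato (2024) give further Dyck constructions without positional encoding. The need to amplify a vanishing signal goes back to Hahn (2020), and the use of exact LayerNorm for this purpose to Chiang and Cholak (2022). We know of no earlier characterization of feasible Dyck attention patterns beyond two layers.

Dong et al. (2025) and Liu et al. (2026) prove universality results for Transformers with frozen random query and key *weights*. There the remaining parameters can still reshape the attention. We fix the *patterns* themselves.

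The depth lower bounds of Chen et al. (2025) and Yang et al. (2025) restrict precision. Dooley et al. (2026) use real geometry to bound the VC dimension of real-valued Transformers. Our bound concerns one regular language, allows any width and real arithmetic, and restricts the attention instead.

## 2 Setup and notation

**Dyck languages.** Fix $k,D\ge2$. A *pair* is an element $p=(t,d)$ of $\mathcal P=[k]\times[D]$. Write $o_p$ for an opening bracket of type $t$ that raises the depth to $d$, and $c_p$ for its matching closing bracket. These symbols and a start symbol $\vdash$ form the set $\Sigma$ of *labels*.

The *stack* of a valid prefix is the word $\sigma=o_{(t_1,1)}\cdots o_{(t_d,d)}$ of its unmatched brackets. If $\sigma$ is nonempty, $p(\sigma)$ is its top pair and $\sigma^-$ is $\sigma$ without its top.

Strings are generated from left to right. The next bracket opens at depth $0$, closes at depth $D$, and otherwise opens with probability $\rho\in(0,1)$. Opening types are uniform. Let $\mathrm{Next}(w)\in\mathbb R^{2k}$ be the distribution of the token following $w$.

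The last label of $w$ determines $\mathrm{Next}(w)$ unless it belongs to the set of *lookups*
$$\mathcal Q=\{c_{(j,d+1)}: j\in[k],\ 1\le d\le D-1\},\qquad M:=|\mathcal Q|=k(D-1).$$
After $q=c_{(j,d+1)}$, the model must retrieve the type of the unmatched bracket at depth $d(q):=d$. The limiting frequency of $q$ is
$$\pi(q)=\frac{\lambda^{d(q)}}{2k\sum_{i=0}^{D-1}\lambda^i},\qquad \lambda=\frac{\rho}{1-\rho}.$$

**Training objective.** The mean squared loss of a model $\mathcal T$ exceeds the optimum by
$$\mathcal E_N(\mathcal T)=\frac1N\sum_{i=0}^{N-1}\mathbb E\,\|\mathcal T(w_{1:i})-\mathrm{Next}(w_{1:i})\|^2 .$$
We call $\mathcal T$ *exact* if $\mathcal T(w)=\mathrm{Next}(w)$ for every valid prefix $w$.

**Transformer architecture.** Position $0$ holds $\vdash$. As in Wen et al., layer $\ell$ has one causal softmax head with weights $\alpha^\ell_{ji}$ and computes
$$x_i^{\ell}=g_\ell\Big(x_i^{\ell-1}+\mathrm{LN}\Big(\sum_{j\le i}\alpha^\ell_{ji}W_V^\ell x_j^{\ell-1}\Big)\Big)\in\mathbb R^m. \tag{1}$$
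Here $\mathrm{LN}(z)=\Pi z/\|\Pi z\|$, where $\Pi$ subtracts the mean, and $\mathrm{LN}(z)=0$ if $\Pi z=0$. The output is a linear function of $x^L$ at the last position.

A set or function is *tame* if it is globally subanalytic, that is, definable over the real field with restricted analytic functions. Tame functions may be discontinuous, and $\mathrm{LN}$ is an example. We assume that each $g_\ell$ is continuous and is tame on every closed ball. This covers finite networks built from affine maps, products, ReLU, real-analytic activations such as GELU, SiLU and tanh, and LayerNorm with a positive normalizing constant.

## 3 Theoretical Analyses

### 3.1 Arbitrary Attention Requires $k(D-1)+1$ Layers

Let $\tau_i$ be the label at position $i$. The following assumption is due to Wen et al. Appendix B gives a version of our result without it.

**Assumption 1 (Minimal First Layer).** The first layer outputs $x_i^1=e(\tau_i)$ for some map $e:\Sigma\to\mathbb R^m$.

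The second-layer logits are then a function of two labels. We prescribe patterns of this form in every later layer as well.

**Definition 1 (Attention tables).** Let $a=(a_2,\dots,a_L)$ with $a_\ell:\Sigma\times\Sigma\to\mathbb R$, and put $A_\ell=\exp a_\ell$. The class $\mathfrak T(a)$ consists of the $L$-layer Transformers satisfying Assumption 1 for which, on all valid prefixes,
$$\alpha^\ell_{ji}=\frac{A_\ell(\tau_j,\tau_i)}{\sum_{j'\le i}A_\ell(\tau_{j'},\tau_i)}\qquad(2\le\ell\le L).$$

The width, embeddings, value matrices and feed-forward networks may all depend on $a$.

**Definition 2 (Imbalance).** The *imbalance* of a pair $p$ at a lookup $q$ is
$$\Delta_\ell(p,q)=a_\ell(o_p,q)-a_\ell(c_p,q).$$
The tables are *separated* if $q\mapsto\Delta_\ell(p,q)$ is injective for every $\ell$ and $p$.

The balance condition of Wen et al. says that $\Delta_2(p,q)$ does not depend on $q$. In contrast, tables with independent Gaussian entries are almost surely separated, since the exceptions lie in finitely many hyperplanes.

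**Theorem 1 (Depth Threshold).** *Let $L\ge2$, let $\pi_1\ge\dots\ge\pi_M$ be the lookup frequencies, and set*
$$\mathcal E^*(L)=(1-\rho)^2\Big(1-\frac1k\Big)\sum_{i=L}^{M}\pi_i .$$

- *For every $a$, some $\mathcal T\in\mathfrak T(a)$ with ReLU networks and $m=O(kD)$ has $\mathcal E_N(\mathcal T)\to\mathcal E^*(L)$. If $L\ge k(D-1)+1$, this model is exact.*
- *If $a$ is separated, every $\mathcal T\in\mathfrak T(a)$ has $\liminf_N\mathcal E_N(\mathcal T)\ge\mathcal E^*(L)$. This bound is positive whenever $L\le k(D-1)$.*

*Remark.* With generic attention, each layer resolves exactly one lookup. The experiments of Wen et al. use $k=2$, $D=4$ and $\rho=\frac12$. In that setting the threshold is seven layers, and $\mathcal E^*(L)=(7-L)/128$ below it. Uniform attention needs only two layers.

### 3.2 Layered Balance Condition: Arbitrary Tables at Any Depth

Between balanced and separated tables lie those that are balanced in part. Several such layers can share the work.

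**Definition 3 (Layered balance).** For $P\subseteq\mathcal P$ and $Q\subseteq\mathcal Q$, the rectangle $(P,Q)$ is *balanced in layer $\ell$* if $\Delta_\ell(p,\cdot)$ is constant on $Q$ for each $p\in P$. A *selection* $R$ consists of one balanced rectangle $(P_\ell,Q_\ell)$ for each $\ell=2,\dots,L$. Its *hidden types* at $q$ are
$$H(q)=\{t\in[k]:\text{ no }\ell\text{ has }(t,d(q))\in P_\ell\text{ and }q\in Q_\ell\},$$
and its cost is
$$\mathrm{cost}(R)=\frac{(1-\rho)^2}{k}\sum_{q\in\mathcal Q}\pi(q)\,\big(|H(q)|-1\big)_+ . \tag{2}$$
The tables satisfy *layered balance* if some selection has cost zero.

A single hidden type is harmless, because it can be inferred by elimination.

Call a model *well-conditioned* if there is $c>0$ such that, at a lookup in position $n$, the centered attention output of each layer $\ell\ge2$ is zero or has norm at least $c/n$. Thus LayerNorm may amplify the contribution of one token, but nothing of smaller order. The constructions of Wen et al. have this property.

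**Theorem 2 (Layered Balance).** *For every $L\ge2$ and every $a$,*
$$\min_{\substack{\mathcal T\in\mathfrak T(a)\\ \text{well-conditioned}}}\ \liminf_{N\to\infty}\mathcal E_N(\mathcal T)=\min_R\ \mathrm{cost}(R).$$
*An exact well-conditioned model exists if and only if $a$ satisfies layered balance. For $L=2$, both statements also hold without the restriction to well-conditioned models.*

Both theorems follow from a construction and a converse.

**Proposition 1 (Sufficiency).** *For every selection $R$ there is a well-conditioned $\mathcal T\in\mathfrak T(a)$ with $\mathcal E_N(\mathcal T)\to\mathrm{cost}(R)$. It has $m=O(kD)$ and ReLU networks of constant depth and width $O(k^2D)$. It is exact if $\mathrm{cost}(R)=0$.*

**Proposition 2 (Necessity).** *Let $\mathcal T\in\mathfrak T(a)$.*

1. *Some selection with every $P_\ell$ nonempty satisfies*
$$\liminf_N\mathcal E_N(\mathcal T)\ge(1-\rho)^2\Big(1-\frac1k\Big)\sum_{q\notin Q_2\cup\dots\cup Q_L}\pi(q).$$
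2. *If $\mathcal T$ is well-conditioned or $L=2$, some selection $R$ satisfies $\liminf_N\mathcal E_N(\mathcal T)\ge\mathrm{cost}(R)$.*

*Proof of Theorems 1 and 2.* The rectangle $(\mathcal P,\{q\})$ is balanced in any layer. Assign the most frequent lookups to distinct layers and apply Proposition 1 to get the first part of Theorem 1. For separated tables, $P_\ell\ne\emptyset$ forces $|Q_\ell|\le1$, so Proposition 2(1) gives the second part. Theorem 2 combines Proposition 1 with Proposition 2(2). ∎

Proposition 1 is proved in Appendix A.2. We prove Proposition 2 next.

### 3.3 Necessity Follows From a Pumping Lemma for Deep Models

A map of Euclidean space to itself is *triangular* if it adds to each coordinate a tame function of the preceding coordinates. Such maps form a group, since they can be inverted one coordinate at a time. We write their action on the right, so that words act from left to right.

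**Lemma 1 (Pumping).** *Let each letter of a finite alphabet $\Gamma$ act by a triangular map, and let $Z_1,Z_2,\dots$ be i.i.d. finite words over $\Gamma$. Suppose that for each $\gamma\in\Gamma$ there are two words of positive probability whose letter counts differ by exactly one occurrence of $\gamma$. Fix $s_0$ and put $s_n=s_0\cdot Z_1\cdots Z_n$. Then for every tame real function $F$, every word $h$ and every $\varepsilon>0$,*
$$\Pr\big[\,|F(s_n\cdot h)-F(s_n)|\le\varepsilon|F(s_n)|\,\big]\longrightarrow1 .$$

The error is *relative*, so the conclusion survives normalization however small $F$ becomes. The proof is in Appendix A.1.

*Proof of Proposition 2.* The idea is that a layer can help at a lookup only if its largest value vectors cancel there. One ratio of value vectors cancels only one imbalance.

We treat the two parts together. In part 1, redefine $H(q)$ to be $[k]$ if $q\notin\bigcup_\ell Q_\ell$, and empty otherwise. Both claimed bounds then have the form (2). Let $c^*$ be the minimum of (2) over all selections, requiring nonempty $P_\ell$ in part 1. We show that $\liminf_N\mathcal E_N\ge c^*$.

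**Step 1: a triangular recurrence.** As with linear attention (Katharopoulos et al., 2020), finitely many running sums summarize a prefix. Its *state* $s$ lists, in order of increasing $\ell$, the vectors
$$V_{\ell,\tau}=\sum_{j:\,\tau_j=\tau}\Pi W_V^\ell x_j^{\ell-1}\qquad(2\le\ell\le L,\ \tau\in\Sigma).$$
The unnormalized attention output at label $\tau$ is
$$U_{\ell,\tau}(s)=\sum_{\tau'}A_\ell(\tau',\tau)V_{\ell,\tau'}.$$

LayerNorm removes the softmax denominator. Reading $\tau$ therefore amounts to setting $x^1=e(\tau)$ and performing, for $\ell=2,\dots,L$,
$$V_{\ell,\tau}\leftarrow V_{\ell,\tau}+\Pi W_V^\ell x^{\ell-1},\qquad x^\ell=g_\ell\big(x^{\ell-1}+\mathrm{LN}(U_{\ell,\tau})\big).$$
These formulas define $s\cdot\tau$ for every vector $s$, whether or not it comes from a prefix. Since $\|\mathrm{LN}\|\le1$, the $x^\ell$ stay in fixed compact sets, so the formulas are tame. The increment in layer $\ell$ depends only on lower layers. Hence $s\mapsto s\cdot\tau$ is triangular.

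If a prefix ends in $q$ and has state $s$, its output is a function, depending on $q$, of the vectors $\mathrm{LN}(U_{\ell,q}(s))$. This function is continuous on a product of closed unit balls, so it is bounded and uniformly continuous.

**Step 2: inserting matched pairs.** For each nonempty stack $\sigma$, define a triangular map $\gamma_\sigma$ by
$$s\cdot\gamma_\sigma\cdot\sigma^-=s\cdot\sigma\,c_{p(\sigma)} . \tag{3}$$
This is possible because reading $\sigma^-$ is invertible. Let $\Gamma$ have one letter $\gamma_\sigma$ for each nonempty stack. For a valid prefix $w$, let $h(w)$ be the word that records $\gamma_\sigma$ whenever $w$ pops from the stack $\sigma$. Induction on $w$, using (3), gives
$$s\cdot w=s\cdot h(w)\cdot\mathrm{stack}(w). \tag{4}$$

An *excursion* runs from depth $0$ to the first return to depth $0$. Generate the input by concatenating i.i.d. blocks $B_1,B_2,\dots$, each of which is empty with probability $\frac12$ and is otherwise a random excursion. Let $s_n$ be the state after $\vdash B_1\cdots B_n$. By (4), $s_n=s_0\cdot h(B_1)\cdots h(B_n)$.

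Compare the block that pushes $\sigma$ and then pops everything with the corresponding, possibly empty, block for $\sigma^-$. Both have positive probability, and their letter counts differ by one $\gamma_\sigma$. Thus Lemma 1 applies.

Choose a subsequence of $n$ along which the expected total error at lookups in $B_{n+1}$ tends to its lower limit. Apply Lemma 1 to each coordinate of $s\mapsto U_{\ell,q}(s\cdot\sigma)$. There are countably many words $h$, so along a further subsequence we have, almost surely, for all $\ell,q,\sigma,h$,
$$U_{\ell,q}(s_n\cdot h\cdot\sigma)=U_{\ell,q}(s_n\cdot\sigma)+o\big(\|U_{\ell,q}(s_n\cdot\sigma)\|\big). \tag{5}$$
Here $o(r_n)$ means a vector of norm at most $\varepsilon_nr_n$ for large $n$, with $\varepsilon_n\to0$, including when $r_n=0$. In Steps 3 and 4 we fix a realization satisfying (5).

**Step 3: one rectangle per layer.** Fix a layer and omit its index. For nonempty $\sigma$ with $p=p(\sigma)$, read $\sigma c_p$ from $s_n$. Let $v_{\sigma,n}$ and $v'_{\sigma,n}$ be the increments written in this layer by the last two tokens. For every lookup $q$,
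$$U_q(s_n\cdot\sigma)-U_q(s_n\cdot\sigma^-)=A(o_p,q)\,v_{\sigma,n}, \tag{6}$$
$$U_q(s_n\cdot\gamma_\sigma\cdot\sigma^-)-U_q(s_n\cdot\sigma^-)=A(o_p,q)\,v_{\sigma,n}+A(c_p,q)\,v'_{\sigma,n}. \tag{7}$$

Set $\kappa_n=\max_\sigma\|v_{\sigma,n}\|$ in part 1 and $\kappa_n=1$ in part 2. In both cases $v_{\sigma,n}=O(\kappa_n)$, so summing (6) gives
$$U_q(s_n\cdot\sigma)=U_q(s_n)+O(\kappa_n)\quad\text{for every stack }\sigma. \tag{8}$$

Pass to a subsequence on which $\kappa_n$ is always zero or always positive. In the first case take $(P,Q)=(\mathcal P,\emptyset)$. In the second, pass to a further subsequence on which each $v_{\sigma,n}/\kappa_n$ has a limit $\bar v_\sigma$ and each $\|U_q(s_n)\|/\kappa_n$ converges in $[0,\infty]$. Take
$$P=\{p(\sigma):\bar v_\sigma\ne0\},\qquad Q=\{q:\lim\|U_q(s_n)\|/\kappa_n<\infty\}.$$
In part 1, the choice of $\kappa_n$ makes $P$ nonempty.

For $q\in Q$, equations (5) and (8) show that the left side of (7) is $o(\kappa_n)$. Therefore
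$$\lim v'_{\sigma,n}/\kappa_n=-e^{\Delta(p(\sigma),q)}\,\bar v_\sigma .$$
The left side does not involve $q$. Hence $\Delta(p(\sigma),\cdot)$ is constant on $Q$ whenever $\bar v_\sigma\ne0$, and $(P,Q)$ is balanced. Doing this for each layer in turn gives a selection.

**Step 4: hidden types receive the same prediction.** Let $w_1,\dots,w_k$ be valid prefixes that end in $q$ and differ only in the type of their last unmatched bracket. Write their stacks as $\sigma_t=\sigma\,o_{(t,d(q))}$. We claim that for $t,t'\in H(q)$, in every layer,
$$\mathrm{LN}\big(U_q(s_n\cdot w_t)\big)-\mathrm{LN}\big(U_q(s_n\cdot w_{t'})\big)\longrightarrow0. \tag{9}$$
We use the fact that, for centered vectors, $\|u'-u\|\le\varepsilon\|u\|$ with $\varepsilon<1$ implies $\|\mathrm{LN}(u')-\mathrm{LN}(u)\|\le2\varepsilon$.

If $q\notin Q$, then (4), (5) and (8) give $U_q(s_n\cdot w_t)=U_q(s_n)+o(\|U_q(s_n)\|)$ for every $t$. This proves (9).

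If $q\in Q$ and $t\in H(q)$, then we are in part 2 and $(t,d(q))\notin P$, so $v_{\sigma_t,n}\to0$. The vectors $U_q(s_n\cdot\sigma_t)$ are bounded, and (4)–(6) give
$$U_q(s_n\cdot w_t)-U_q(s_n\cdot\sigma)\to0.$$
There are two cases.

- If $\mathcal T$ is well-conditioned, each $U_q(s_n\cdot w_t)$ is zero or has norm at least a fixed positive constant. Two such vectors whose difference tends to zero satisfy (9).
- If $L=2$, then $v_{\sigma_t,n}$ does not depend on $n$, so it is zero. Thus $U_q(s_n\cdot\sigma_t)=U_q(s_n\cdot\sigma)$, and (4) and (5) give (9).

By Step 1, the outputs after $B_1\cdots B_nw_t$, for $t\in H(q)$, differ by $o(1)$.

**Step 5: summing the errors.** Let $\nu(w)$ be the probability that a block begins with $w$, and let $\mu=\mathbb E|B_1|\in(0,\infty)$. Given the first $n$ blocks, the expected total error at lookups in the next block is
$$f_n=\sum_{w\text{ ending in a lookup}}\nu(w)\,\|\mathcal T(B_1\cdots B_nw)-\mathrm{Next}(w)\|^2 .$$

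By the law of large numbers, the words ending in $q$ have total weight $\mu\pi(q)$. They split into groups $w_1,\dots,w_k$ as in Step 4, with equal weights inside each group. The vectors $\mathrm{Next}(w_t)$ differ only in which closing token receives mass $1-\rho$. Consequently, for every vector $y$,
$$\sum_{t\in H(q)}\|y-\mathrm{Next}(w_t)\|^2\ge(1-\rho)^2\big(|H(q)|-1\big)_+ .$$

Step 4 and Fatou's lemma for sums now give $\liminf f_n\ge\mu c^*$ along the subsequence of Step 3. That subsequence can be extracted from any subsequence of the one in Step 2, so the bound holds almost surely along the latter. By Fatou's lemma and the choice made in Step 2, $\liminf_n\mathbb Ef_n\ge\mu c^*$ along the full sequence.

Finally, the total length of the first $\lfloor N/\mu\rfloor$ blocks is $N+o(N)$ in $L^1$, and the error at each position is bounded. Hence
$$\mathcal E_N(\mathcal T)\ge\frac1N\sum_{n<\lfloor N/\mu\rfloor}\mathbb Ef_n-o(1)\ge c^*-o(1).\qquad∎$$

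### 3.4 Recognizing Feasible Attention Patterns Is NP-Hard

With two layers, feasibility can be checked by comparing imbalances. With more layers, the rectangles must be chosen jointly.

**Theorem 3 (Hardness).** *Let $k=2$, and let $D$ and integer tables $a$ be given as input.*

1. *Deciding whether $\mathfrak T(a)$ contains an exact model is NP-hard.*
2. *For every graph $G$ on $D-1$ vertices there is a table such that, when it is used in all layers after the first, the least depth of an exact well-conditioned model is $\chi(G)+1$. Deciding whether an exact well-conditioned model exists is NP-complete already for $L=4$.*

Here $\chi$ denotes the chromatic number. The proof is in Appendix A.3.

## 4 Conclusion

In the architecture of Wen et al., correctness on bounded Dyck languages confines the attention tables to a null set through $k(D-1)$ layers. One more layer removes every constraint.

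The lower bounds are asymptotic in the length and give no rate. They assume logits that are exactly functions of labels, and they depend on the placement of LayerNorm in (1), as Appendix B shows. Theorem 1 needs no conditioning assumption, but we have not characterized the ill-conditioned solutions for general tables when $L\ge3$. The case of several heads sharing one LayerNorm also remains open.

## References

- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. FOCS, 2025.
- D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.
- Y. Dong, L. Noci, M. Khodak, M. Li. Is random attention sufficient for sequence modeling? arXiv:2506.01115, 2025.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
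- L. van den Dries, P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica 11, 2002.
- J. Ebrahimi, D. Gelda, W. Zhang. How can self-attention networks recognize Dyck-n languages? Findings of EMNLP, 2020.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
- D. Hayakawa, I. Sato. Theoretical analysis of hierarchical language recognition and generation by Transformers without positional encoding. arXiv:2410.12413, 2024.
- A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML, 2020.
- J.-M. Lion, J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.
- J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.
- A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27, 1994.
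- K. Wen, Y. Li, B. Liu, A. Risteski. Transformers are uninterpretable with myopic methods: a case study with bounded Dyck grammars. NeurIPS, 2023. arXiv:2312.01429.
- A. Yang, M. Cadilhac, D. Chiang. Knee-deep in C-RASP: a Transformer depth hierarchy. NeurIPS, 2025.
- S. Yao, B. Peng, C. Papadimitriou, K. Narasimhan. Self-attention networks can process bounded hierarchical languages. ACL, 2021.

## Appendix A. Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Tame functions are closed under composition, arithmetic, maxima and definition by tame cases. We use two further published facts, with $x\in\mathbb R^{i-1}$ and $y\in\mathbb R$.

**Cell decomposition** (see van den Dries and Miller, 1996). Every tame subset of $\mathbb R^i$ is a finite Boolean combination of sets $\{x\in B\}$, $\{y>\theta(x)\}$ and $\{y=\theta(x)\}$, with $B$ and $\theta$ tame.

**Preparation** (Parusiński, 1994; Lion and Rolin, 1997; see also van den Dries and Speissegger, 2002). For every tame $F:\mathbb R^i\to\mathbb R$ there is a finite partition of $\mathbb R^i$ into tame sets, on each of which
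$$F(x,y)=\xi(x)\,|y-\theta(x)|^{\omega}\,u(x,y).$$
Here $\xi,\theta,u$ are tame, $\omega$ is rational, $y\ne\theta(x)$ on the piece, and $u$ lies between two positive constants. We extend partially defined functions by zero.

Call $F$ *stable* if it satisfies the conclusion of the lemma for all $h$ and $\varepsilon$. We prove by induction on $i$ that tame functions of the first $i$ coordinates are stable. For $i=0$ they are constants. For the inductive step, let $x$ denote the first $i-1$ coordinates and $y$ the next one.

**The functions $Y=y-\theta(x)$ are stable.** Define
$$\delta_\gamma(s)=Y(s\cdot\gamma)-Y(s),\qquad r(s)=\max_{\gamma\in\Gamma}|\delta_\gamma(s)|.$$
By triangularity these are tame functions of $x$ alone, so they are stable. Let $n_\gamma(h)$ count the occurrences of $\gamma$ in $h$. Telescoping along a fixed word $h$ shows that, with probability tending to one,
$$\Big|Y(s_n\cdot h)-Y(s_n)-\sum_\gamma n_\gamma(h)\delta_\gamma(s_n)\Big|\le r(s_n),\qquad r(s_n\cdot h)\le2r(s_n). \tag{10}$$
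In particular, $|Y(s_n\cdot h)-Y(s_n)|\le(|h|+1)r(s_n)$. It therefore suffices to prove that, for each integer $C\ge1$,
$$\Pr\big[\,|Y(s_n)|<C\,r(s_n)\,\big]\longrightarrow0. \tag{11}$$

Fix $T$ and put $W=Z_{n+1}\cdots Z_{n+T}$. This word is independent of $s_n$, and its law does not depend on $n$. By dominated convergence, (10) holds for $h=W$ with probability tending to one. If it holds and $|Y(s_{n+T})|<Cr(s_{n+T})$, then
$$r(s_n)>0\quad\text{and}\quad\Big|Y(s_n)+\sum_\gamma n_\gamma(W)\delta_\gamma(s_n)\Big|\le(2C+1)r(s_n). \tag{12}$$

We bound the probability of (12) by the usual Littlewood–Offord conditioning. Condition on $s_n$ and choose $\gamma$ with $|\delta_\gamma(s_n)|=r(s_n)>0$. Let $z,z'$ be the two words given by the hypothesis, with $z'$ containing the extra $\gamma$. Condition also on which of the $T$ words lie in $\{z,z'\}$, and on the values of the others. Suppose that $K$ of them lie in this set.

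The expression inside the absolute value in (12) is now a constant plus $\delta_\gamma(s_n)X$. Here $X$ is binomial with $K$ trials and a success probability in $(0,1)$ that depends only on $\gamma$. Inequality (12) allows at most $4C+3$ values of $X$.

The largest atom of $X$ tends to zero as $K\to\infty$, and $K\to\infty$ in probability as $T\to\infty$. Since $\Gamma$ is finite, (12) has probability at most some $\beta_T$, independent of $n$, with $\beta_T\to0$. The upper limit of the probability in (11) is thus at most $\beta_T$ for every $T$. This proves (11).

**Membership in tame sets is preserved.** Stability with $\varepsilon<1$ preserves the sign of a function, including the value zero. Apply this to the functions $\mathbf 1_B(x)$ and $y-\theta(x)$ in a cell decomposition. For every tame $E\subseteq\mathbb R^i$, with probability tending to one, the first $i$ coordinates of $s_n$ and of $s_n\cdot h$ both lie in $E$ or both lie outside it.

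**Every tame $F$ is stable.** Prepare $F$ and fix $\eta\in(0,1)$. Subdivide the pieces according to the value of $u$, so that $u$ varies by a factor of at most $1+\eta$ on each. With probability tending to one, $s_n$ and $s_n\cdot h$ lie in the same piece, and its functions $\xi$ and $y-\theta$ change by relative error at most $\eta$. Then either both values of $F$ are zero, or their ratio is $1+O(\eta)$ as $\eta\to0$, with a constant depending only on the exponents $\omega$. Taking $\eta$ small completes the induction. ∎

### A.2 Proof of Proposition 1

Divide the coordinates into three blocks:

- a one-hot encoding of the label;
- a scratch block containing orthonormal zero-sum vectors $b_0$ and $b_p$, for $p\in\mathcal P$;
- $k$ flags.

This takes $O(kD)$ coordinates. The first layer outputs the label and sets the other blocks to zero. Every later layer retains the label, so key and query matrices reading that block can realize any table.

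**Values.** We may assume $P_\ell=\emptyset$ whenever $Q_\ell=\emptyset$. In layer $\ell$, give $\vdash$ the value $b_0$. For $p\in P_\ell$, give $o_p$ the value $b_p$ and $c_p$ the value $-e^{\Delta_\ell(p,q)}b_p$, which is the same for all $q\in Q_\ell$. All other values are zero. The $b_0$ component makes the model well-conditioned.

At $q\in Q_\ell$, matched pairs cancel and leave
$$U_{\ell,q}=A_\ell(\vdash,q)\,b_0+\sum_{p\in P_\ell\text{ on the stack}}A_\ell(o_p,q)\,b_p .$$
There are finitely many such vectors. Hence, for some $\eta>0$ and all $p\in P_\ell$, the coordinate $y_p=\langle b_p,\mathrm{LN}(U_{\ell,q})\rangle$ is at least $\eta$ when $p$ is on the stack and is zero otherwise. At every position, whatever its label, the corresponding coordinate satisfies $y_p\le1$.

**Feed-forward networks.** Let $I_d\in\{0,1\}$ indicate that the current label is some $q\in Q_\ell$ with $d(q)=d$. This is a linear function of the label block. Write $\mathrm{clip}(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. The network $g_\ell$ clears the scratch block and sets
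$$\mathrm{flag}_t\leftarrow\mathrm{clip}\Big(\mathrm{flag}_t+\sum_{d:\,(t,d)\in P_\ell}\mathrm{clip}\Big(\frac{y_{(t,d)}+I_d-1}{\eta}\Big)\Big).$$
After the last update at a lookup $q$, flag $t$ is raised exactly when the top type is $t$ and $t\notin H(q)$.

The label and flags take $O(k^2D)$ joint values. One more hidden ReLU layer of that width, appended to $g_L$, can therefore implement any output rule on them. We output the true distribution if the label is not a lookup or if a flag is raised. Otherwise we output the average of the distributions for the types in $H(q)$.

**Loss.** Given the current label $q$, the top type is uniform. If $u=|H(q)|\ge1$, the conditional error is
$$\frac uk\,(1-\rho)^2\Big(1-\frac1u\Big)=\frac{(1-\rho)^2(u-1)}{k},$$
and if $u=0$ it is zero. Averaging over positions gives (2). If $|H(q)|\le1$ for all $q$, every output is correct. ∎

### A.3 Proof of Theorem 3

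In both reductions, unspecified table entries are zero.

**Part 1.** Take a CNF formula in variables $z_2,\dots,z_L$ in which no clause contains complementary literals. Choose $D$ of polynomial size and assign each lookup to a clause, so that every clause receives at least $L$ lookups. Give the lookups distinct integer names $\iota(q)\ge2$. For every pair $p$, set
$$a_\ell(o_p,q)=\begin{cases}1&\text{if the clause of }q\text{ contains }z_\ell,\\0&\text{if it contains }\neg z_\ell,\\ \iota(q)&\text{otherwise.}\end{cases}$$
The imbalance in each layer then depends only on $q$.

Given a satisfying assignment, take $P_\ell=\mathcal P$ and let $Q_\ell$ consist of the lookups whose imbalance equals the value of $z_\ell$. These sets cover $\mathcal Q$, so Proposition 1 gives an exact model.

Conversely, suppose an exact model exists. By Proposition 2(1), $\mathcal Q$ is covered by $L-1$ sets $Q_\ell$, each with constant imbalance in its layer. Set $z_\ell$ equal to this constant when it is $0$ or $1$, and arbitrarily otherwise. Every clause has two lookups in a common $Q_\ell$. Their common imbalance must be $0$ or $1$, so $z_\ell$ satisfies the clause.

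**Part 2.** Identify the vertices of $G$ with $[D-1]$. Set $a_\ell(o_{(t,d)},q)=1$ when $d$ and $d(q)$ are adjacent. For an independent set $I$, the pairs with depth in $I$ and the lookups with $d(q)\in I$ form a rectangle of imbalance zero. A coloring with $L-1$ colors therefore gives layered balance.

Conversely, take a selection of cost zero, and fix a lookup $q_d$ with $d(q_d)=d$ for each vertex $d$. Since $|H(q_d)|\le1<k$, some layer $\ell(d)$ has $q_d\in Q_{\ell(d)}$ and $(t,d)\in P_{\ell(d)}$ for some $t$. If $d'$ is adjacent to $d$, this pair has imbalance $0$ at $q_d$ and $1$ at $q_{d'}$. Thus $\ell(d')\ne\ell(d)$, and $\ell(\cdot)$ is a proper coloring.

Theorem 2 now gives the least depth. For $L=4$ this is a reduction from 3-colorability, and a selection of cost zero is a certificate checkable in polynomial time. ∎

## Appendix B. Discussion on Architecture Choices

**Removing the minimal first layer.** Arbitrary attention still costs depth when the model receives only raw tokens.

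**Corollary 1.** *Suppose the logits of every layer, including the first, are prescribed by a table on the $2k+1$ raw tokens. Then $3k$ layers suffice for an exact model, whatever the tables. For almost all tables, every model with fewer than $k$ layers has $\liminf_N\mathcal E_N>0$.*

*Proof.* For the lower bound, regard the token embedding as an additional minimal first layer. For almost all tables, lookups of different bracket types have different imbalances for every pair. Each $Q_\ell$ in Proposition 2(1) then contains lookups of at most one type, so fewer than $k$ such sets miss a lookup.

For the upper bound, devote one layer to each of the $2k$ bracket tokens $z$. In that layer give $\vdash$ the value $b_0/A(\vdash,z)$, and give each bracket $z'$ the value $\pm b_1/A(z',z)$ according as it opens or closes. Here $b_0,b_1$ are orthonormal zero-sum scratch vectors.

At an occurrence of $z$ that leaves depth $d$, LayerNorm returns $(b_0+db_1)/\sqrt{1+d^2}$. A ReLU network, gated by the current token as in Appendix A.2, converts this into the label. After $2k$ layers all labels are known. In the last $k$ layers, use the construction of Proposition 1 with $P=\mathcal P$ and with $Q$ the lookups of one type. ∎

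**The assumptions on the feed-forward maps.** Neither continuity nor tameness can be dropped from the lower bound in Theorem 1.

**Proposition 3.** *The following hold for all tables.*

1. *If $g_2$ may apply the discontinuous map $\mathrm{LN}$ to a block of coordinates, there is an exact two-layer model.*
2. *If the $g_\ell$ need only be continuous, then for every $\varepsilon>0$ there is a three-layer model with $\limsup_N\mathcal E_N\le\varepsilon$.*

*Proof.* In layer 2, give the labels orthonormal zero-sum values $b_\tau$ in a scratch block. Let $n_\tau$ count the occurrences of $\tau$ so far. At label $\tau'$, the normalized attention output has coordinates $y_\tau=A_2(\tau,\tau')n_\tau/\|U\|$.

For part 1, at a lookup $q$ and for $p=(t,d(q))$, consider the linear form
$$\frac{y_{o_p}}{A_2(o_p,q)}-\frac{y_{c_p}}{A_2(c_p,q)}.$$
It equals $1/\|U\|$ if $t$ is the top type, and zero otherwise. A ReLU layer gated by the label can therefore write $b'_t/\|U\|$ into a fresh block, where $t$ is the top type and the $b'_t$ are orthonormal zero-sum vectors. Applying $\mathrm{LN}$ returns $b'_t$, which together with the label determines the prediction.

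For part 2, let $\phi(0)=0$ and $\phi(n)=(-1)^n/n$ for $n\ge1$. Choose a continuous $\psi$ on $[0,\infty]$ with $\psi(n)=\phi(n)-\phi(n-1)$ for integers $n\ge1$ and $\psi(\infty)=0$. At a bracket label $\tau$, let $g_2$ retain the label, clear the scratch block, and write
$$\min\{1,y_\tau/\eta\}\;\psi\Big(\frac{y_\tau/A_2(\tau,\tau)}{y_\vdash/A_2(\vdash,\tau)}\Big)$$
into a coordinate reserved for $\tau$. The argument of $\psi$ equals $n_\tau$. The expression, set to zero at the origin, is continuous on the quadrant $y_\tau,y_\vdash\ge0$, so $g_2$ has a continuous extension. In layer 3, use this number times $b_\tau$ as the value, and give $\vdash$ the value zero.

Every bracket label has a positive limiting frequency almost surely. Hence, for small $\eta$, with probability at least $1-\varepsilon/2$ we have $y_\tau\ge\eta$ at every occurrence of every $\tau$. On this event the values telescope:
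$$U_{3,q}=\sum_{\tau\ne\vdash}A_3(\tau,q)\,\phi(n_\tau)\,b_\tau .$$
For each $q$, the absolute values of the normalized coordinates converge to positive deterministic constants, and their signs give the parities of the counts. A pair $p$ is on the stack exactly when $n_{o_p}+n_{c_p}$ is odd.

Thus a continuous $g_3$ that outputs probability vectors can be made correct at all but finitely many positions, almost surely on this event. The squared error never exceeds $2$, so $\limsup_N\mathcal E_N\le\varepsilon$. ∎
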